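# Blackwell and Le Cam for Bandits: A Comparison Theorem for Reward Noise and a Characterization of Gaussian Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the sample complexity of a structured bandit can change when its reward class is fixed and its noise law is replaced. For any two noise densities, we show that the worst-case change over all reward classes equals, up to universal constants, the cost of simulating a single reward of one kind from rewards of the other. We then evaluate this cost when one of the laws is Gaussian. Gaussian noise is the hardest: every known additive noise law, with no moment assumption, attains the Gaussian minimax regret on every class up to a constant factor. Conversely, the largest advantage of a density over the Gaussian is, up to logarithms, the least value of $\int|q''|$ over a Hellinger ball around it. This gives a necessary and sufficient condition for a noise density to be equivalent to the Gaussian in all bandit problems. Finite Fisher information is not sufficient. It allows $T$ pulls to replace nearly $T^{3/2}$ Gaussian pulls, and the exponent $3/2$ is sharp.

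## 1 Introduction

A structured bandit problem has two ingredients: a class $\mathcal H$ of reward functions, and the noise through which rewards are observed. General theory has concentrated on the first. For standard Gaussian noise, Chen et al. (2024) bound the minimax sample complexity by the *fractional covering number*. Up to logarithmic factors,

$$
\log \mathsf N_{\rm frac}(\mathcal H,2\Delta)\;\lesssim\; T^\star(\mathcal H,\Delta)\;\lesssim\; \mathsf N_{\rm frac}(\mathcal H,\Delta/2)/\Delta^2 . \tag{1}
$$

They sharpen (1) using the Decision-Estimation Coefficient (DEC) of Foster et al. (2021), and remark that the lower bound should extend to other "reasonable" noise.

The two outer quantities in (1) depend only on $\mathcal H$. The middle one also depends on the noise, and the exponential gap leaves much room for this dependence. This raises the following question.

> *If a reward class can be learned from $T$ pulls under one noise law, how many pulls can it require under another?*

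For a single arm, noise with finite Fisher information $I$ behaves asymptotically like Gaussian noise of variance $1/I$. One might therefore expect all such laws to give the same sample complexity up to constants. We show that this fails, and we identify the quantity that replaces Fisher information.

### 1.1 Contributions

**A comparison theorem (Section 3).** An algorithm can be moved to a new noise law by simulating its rewards one at a time. This reduction ignores the reward class and reuses no data. We prove that it is nevertheless optimal in the worst case, for every pair of continuous reward channels (Theorem 1). The proof turns any obstruction to simulating one reward into a finite bandit class.

**Gaussian equivalence (Section 4).** We show that no additive noise is harder than Gaussian noise by more than a constant factor (Theorem 3). We then introduce the *curvature* of a noise density and prove that it determines, up to logarithms, how much easier that noise can be (Theorem 4). This identifies the densities that are equivalent to the Gaussian (Corollary 5), and gives the sharp exponent $3/2$ under finite Fisher information (Theorem 6).

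### 1.2 Preliminaries

We write $D_{\rm H}^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. The distance $D_{\rm H}$ is a metric and satisfies data processing. Its square is jointly convex, and $D_{\rm H}^2\le D_{\rm TV}\le\sqrt2D_{\rm H}$.

The standard Gaussian law is $\mathsf G$, its density is $\varphi$, and $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2)$. The *precision* of a Gaussian is its inverse variance. The triangular density with center $x$ and half-width $t$ is $\lambda_{x,t}(y)=(t-|y-x|)_+/t^2$. The letters $c,C$ denote positive universal constants.

## 2 Structured Bandits and Reward Channels

### 2.1 Structured bandits

A *reward channel* is a Markov kernel $P=(P_\theta)_{\theta\in[0,1]}$ with outputs in $\mathbb R$. It is *continuous* if $\theta\mapsto P_\theta$ is continuous in total variation. A noise law $\nu$ defines the additive channel $\nu_\theta=\mathrm{Law}(\theta+Z)$ with $Z\sim\nu$. This channel is continuous whenever $\nu$ has a density. The Bernoulli channel is also continuous.

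Let $\mathcal H\subseteq(\Pi\to[0,1])$. The learner knows $\mathcal H$ and $P$, but not the true function $h\in\mathcal H$. Pulling an arm $\pi$ returns an independent sample from $P_{h(\pi)}$. The gap of $\pi$ is $L(h,\pi)=\sup h-h(\pi)$. We use three measures of difficulty.

- $T_P(\mathcal H,\Delta,\delta)$ is the least number of pulls with which some algorithm finds an arm of gap at most $\Delta$ with probability at least $1-\delta$, for every $h\in\mathcal H$.
- $\mathbf{Reg}^\star_P(\mathcal H,T)$ is the minimax expected sum of gaps over $T$ pulls.
- $T^\star_P(\mathcal H,\Delta)$ is the least $T\ge1$ with $\mathbf{Reg}^\star_P(\mathcal H,T)\le T\Delta$.

The last of these is the middle term of (1), in which $\mathsf N_{\rm frac}(\mathcal H,\Delta)=\inf_p\sup_h 1/p(\pi:L(h,\pi)\le\Delta)$. Our question concerns the *exchange function*

$$
\Gamma_{P,Q}(T):=\sup\big\{T_P(\mathcal H,\Delta,\tfrac12)\;:\;T_Q(\mathcal H,\Delta,\tfrac14)\le T\big\},
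$$

where the supremum is over all $\Pi$, $\mathcal H$ and $\Delta>0$.

### 2.2 Simulation

A *simulator* does not know $\theta$. It draws independent samples from $P_\theta$, may use private randomness, stops after a random number $N$ of samples, and outputs $X$. Let $S_\theta$ be the law of $X$. For $b\in(0,1]$, the *simulation cost* is

$$
K^b_{P,Q}(\varepsilon):=\inf\Big\{\sup_{\theta\in[0,b]}\mathbb E_\theta N\;:\;\sup_{\theta\in[0,b]}D_{\rm H}^2(S_\theta,Q_\theta)\le\varepsilon\Big\}.
$$

We set $K_{P,Q}=K^1_{P,Q}$. This definition involves one arm, one output and no reward class.

### 2.3 Background on comparing noise models

**Noise in structured bandits.** Hanneke and Yang (2023) show that noiseless learnability can be independent of ZFC. Hanneke and Wang (2024) characterize learnability under arbitrary, binary and Gaussian noise by the reciprocal of $\mathsf N_{\rm frac}$. Brukhim et al. (2025) separate noiseless from Gaussian query complexity. We know of no earlier determination of the exchange function.

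**Comparison of experiments.** Blackwell (1953) and Le Cam (1964) equate superiority in all decision problems with simulability. Mu et al. (2021) study many samples sharing one parameter. In our setting each arm has its own parameter, and the learner allocates samples adaptively.

**Reductions between location models.** Lou, Bresler and Pananjady (2024, 2025) give efficient approximate reductions from Laplace, Erlang, uniform and Gaussian sources. Their Gaussian reduction covers a family of infinitely differentiable targets with polylogarithmic loss, and so yields the sufficiency half of Corollary 5 for those targets. We treat all densities and prove matching lower bounds, but do not address running time. Our exact simulator belongs to the tradition of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005).

**Query complexity.** Gavinsky et al. (2019) study the task of finding a string weakly correlated with the input. Ben-David and Blais (2020) use that task to compare noisy and exact queries to bits, and add an array that marks the correct answers. Our hard classes generalize their example, with correlation replaced by a score obtained from duality. Our analysis uses the *discounted score* of Ben-David and Blais (2025), which builds on the direct product theorem of Drucker (2012).

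## 3 A General Comparison Theorem

**Background: simulation.** Errors in squared Hellinger distance add over rounds. An algorithm using $T$ pulls of $Q$ can therefore be run with about $T\cdot K_{P,Q}(1/T)$ pulls of $P$. A learner that knows $\mathcal H$ has many other options, since it need not imitate anything. Our main theorem shows that these options do not help in the worst case.

**Theorem 1 (Comparison of reward channels).** *For all continuous channels $P,Q$ and all integers $T\ge1$,*

$$
\frac T4\,K_{P,Q}\Big(\frac{80}{T}\Big)\;\le\;\Gamma_{P,Q}(T)\;\le\;8T\,K_{P,Q}\Big(\frac1{128T}\Big).
$$

*The lower bound is witnessed by finite classes on which the learner for $Q$ is non-adaptive.*

*Proof of the upper bound.* Let $\varepsilon=1/(128T)$ and $k>K_{P,Q}(\varepsilon)$. Run the algorithm for $Q$, answering each pull with a simulator of cost at most $k$ and error at most $\varepsilon$.

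Given any history, the true and simulated rewards have Hellinger affinity at least $1-\varepsilon$. The transcripts therefore have affinity at least $(1-\varepsilon)^T$, and total variation distance at most $\sqrt{2T\varepsilon}=1/8$. By Markov's inequality, more than $8Tk$ pulls are needed with probability at most $1/8$. Aborting in that event leaves failure probability at most $1/2$. Let $k$ decrease to $K_{P,Q}(\varepsilon)$. ∎

The lower bound is proved in Appendix A in three steps.

- Duality gives a prior and a score $w(\theta,x)$ on which a true sample from $Q_\theta$ beats every cheap simulator.
- A direct product bound extends this advantage to $T$ independent arms, against adaptive sampling.
- We add one arm for each vector of answers, and make it optimal when its total score is high.

### 3.1 Regret with constant gaps

The classes in Theorem 1 may have very small gaps. At a logarithmic cost, the comparison also holds with constant gaps and for the regret-based quantity in (1).

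**Proposition 2.** *Let $P,Q$ be continuous channels.*

*(a) If $T=T^\star_Q(\mathcal H,\Delta)$, then $T^\star_P(\mathcal H,3\Delta)\le1+T\,K_{P,Q}\big(\Delta^2/(2T)\big)/\Delta$.*

*(b) Suppose $0<k<K^{1/2}_{P,Q}(5\varepsilon)$, and let the integer $n$ satisfy $(1+nk/4)e^{-n\varepsilon/8}\le1/32$. Then some finite class with all gaps in $\{0\}\cup[\frac12,1]$ has*

$$
T^\star_Q(\mathcal H,\tfrac18)\le16n,\qquad T^\star_P(\mathcal H,\tfrac38)>nk/4 .
$$

*Proof of (a).* Simulate the $T$ rounds as above with $\varepsilon=\Delta^2/(2T)$. Then commit to the arm of a uniformly random simulated round. Its expected gap is at most $\Delta+\sqrt{2T\varepsilon}=2\Delta$. With a simulator of cost $k$, the regret over $T'$ pulls is at most $Tk+2\Delta T'$. This is below $3\Delta T'$ once $T'>Tk/\Delta$. ∎

Part (b) is proved in Appendix A.4.

## 4 Application to Additive Noise: Gaussian Equivalence and Beyond

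We now compare additive noise $\nu$ with Gaussian noise in both directions.

### 4.1 Gaussian noise is the hardest

**Theorem 3.** *For every probability measure $\nu$ on $\mathbb R$, we have $K_{\nu,\mathsf G}(0)<\infty$. Consequently, there is a constant $C_\nu$ such that, for all $\mathcal H,T,\Delta,\delta$ and $\eta>0$,*

$$
\mathbf{Reg}^\star_\nu(\mathcal H,T)\le C_\nu\,\mathbf{Reg}^\star_{\mathsf G}(\mathcal H,T),\qquad
T_\nu(\mathcal H,\Delta,\delta+\eta)\le \frac{C_\nu}{\eta}\,T_{\mathsf G}(\mathcal H,\Delta,\delta).
$$

The proof is in Appendix B.1. As an example, every bound on the Gaussian minimax regret also holds under Cauchy noise, with no extra logarithm.

### 4.2 A new complexity measure: The curvature of the noise

For a noise law $\nu$ with density $p$, define its *curvature at resolution $\varepsilon$* by

$$
W_\nu(\varepsilon):=\inf\big\{\|q''\|_1\;:\;q\text{ is a smooth probability density with }D^2_{\rm H}(q,p)\le\varepsilon\big\}.
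$$

**Theorem 4 (Curvature determines the exchange function).** *For every $\nu$ with a density and every $0<\varepsilon\le\frac12$,*

$$
c\,W_\nu(2\varepsilon)-1\;\le\;K^{1/2}_{\mathsf G,\nu}(\varepsilon)\;\le\;K_{\mathsf G,\nu}(\varepsilon)\;\le\;1+C\,W_\nu(\varepsilon/4)\log^3(1/\varepsilon).
$$

*Hence, by Theorem 1, for $T\ge160$,*

$$
cT\,W_\nu\Big(\frac{160}T\Big)-\frac T4\;\le\;\Gamma_{\mathsf G,\nu}(T)\;\le\;8T+CT\,W_\nu\Big(\frac1{512T}\Big)\log^3T. \tag{2}
$$

The proof is in Appendices B.2 and B.3. For the upper bound, we approximate $q$ by a mixture of Gaussians whose mean precision is about $\|q''\|_1$. The difficulty is that the mixture weights must be nonnegative, even near the zeros of $q$.

**Remark (A logarithm is necessary).** Let $p$ be smooth and supported in $[-\frac14,\frac14]$, so that $W_\nu$ is bounded. A simulator with error $\varepsilon$ distinguishes $\theta=0$ from $\theta=1$ with error probability at most $2\varepsilon$. Data processing for KL divergence gives $\mathbb E_0N/2\ge\mathrm{kl}(1-2\varepsilon\,\|\,2\varepsilon)$ for small $\varepsilon$. The best power of the logarithm in Theorem 4 is thus between 1 and 3. We do not determine it.

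### 4.3 Application: Gaussian equivalence

Call $\nu$ *Gaussian-equivalent* if $\Gamma_{\mathsf G,\nu}(T)\le T\log^{O(1)}T$ as $T\to\infty$. By Theorem 3, the two noises then give the same sample complexity on every class, up to logarithms and a constant change in confidence. Define

$$
\omega_\nu(t):=\int|p(x+t)+p(x-t)-2p(x)|\,dx.
$$

**Corollary 5.** *A noise law with a density is Gaussian-equivalent if and only if $\omega_\nu(t)\le t^2\log^{O(1)}(1/t)$ as $t\to0$.*

*Proof.* The second difference of a smooth $q$ has $L^1$ norm at most $t^2\|q''\|_1$. Also $\|p-q\|_1\le2\sqrt2D_{\rm H}(p,q)$. Therefore

$$
\omega_\nu(t)\le t^2W_\nu(\varepsilon)+12\sqrt\varepsilon .
$$

If $\nu$ is Gaussian-equivalent, then (2) gives $W_\nu(\varepsilon)\le\log^{O(1)}(1/\varepsilon)$. Taking $\varepsilon=t^4$ proves necessity.

Conversely, $(p*\lambda_{0,t})''$ is the second difference of $p$ divided by $t^2$. After a slight Gaussian smoothing, this shows that

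$$
D_{\rm H}^2(p*\lambda_{0,t},\,p)<\varepsilon\quad\Longrightarrow\quad W_\nu(\varepsilon)\le\omega_\nu(t)/t^2 . \tag{3}
$$

Under the stated condition, $\|p*\lambda_{0,t}-p\|_1\le\frac12\sup_{u\le t}\omega_\nu(u)<t$ for small $t$. Hence $W_\nu(t)\le\log^{O(1)}(1/t)$, and (2) applies. ∎

The condition holds whenever the distributional derivative $p''$ is a finite measure. This covers Laplace, logistic, Cauchy and triangular noise.

### 4.4 Application: The limits of Fisher information

Let $I(\nu)=\int(p')^2/p$ for absolutely continuous $p$. For $s\in(0,2)$, consider the perturbed Gaussian density

$$
p_s(x)\;\propto\;\varphi(x)\Big(1+\frac{2^s-1}{4}\sum_{j\ge1}2^{-js}\cos(2^jx)\Big).
$$

It is symmetric and lies between $\frac35\varphi$ and $\frac54\varphi$. For $s>1$ it is continuously differentiable and $p_s'/p_s+x$ is bounded, so its Fisher information is finite.

**Theorem 6 (The exponent $3/2$).** *If $I(\nu)<\infty$, then for $T\ge160$,*

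$$
\Gamma_{\mathsf G,\nu}(T)\le8T+C\,I(\nu)\,T^{3/2}\log^3T.
$$

*For the density $p_s$, we have $W_\nu(\varepsilon)\asymp_s\varepsilon^{1/2-1/s}$ as $\varepsilon\to0$, and hence $\Gamma_{\mathsf G,\nu}(T)=\widetilde\Theta(T^{1/2+1/s})$. Letting $s\downarrow1$ shows that the exponent $3/2$ cannot be lowered.*

The proof is in Appendix B.4. To see the mechanism informally, take a single ripple $1+t\cos(x/t)$, which adds only $O(1)$ to the Fisher information. One pull predicts the sign of $\cos(\theta/t)$ with advantage of order $t$. With $T=t^{-2}$ arms, one pull each gives an aggregate advantage of order $\sqrt T$. A Gaussian learner needs about $T$ pulls of an arm to learn anything substantial about this sign. It must do so on about $\sqrt T$ arms.

**Remark (Measures that depend only on the reward class).** The fractional covering number and the DEC of $\mathcal H$ do not involve the noise. Suppose some quantity $D(\mathcal H)$ satisfies $D\lesssim T_\nu^\star(\mathcal H,\frac18)\lesssim D^r$ for every $\nu$ with finite Fisher information, with constants depending on $\nu$. Then $r\ge3/2$. To see this, apply Proposition 2(b) and Theorem 4 to $p_s$, with $k\asymp\varepsilon^{1/2-1/s}$ and $n\asymp\varepsilon^{-1}\log(1/\varepsilon)$.

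**Example (Densities with an edge).** For Gamma noise with shape $a\in(0,2)$, we have $W_\nu(\varepsilon)\asymp\varepsilon^{1-2/a}$, so $\Gamma_{\mathsf G,\nu}(T)=\widetilde\Theta(T^{2/a})$. For uniform and exponential noise, $\Gamma_{\mathsf G,\nu}(T)=\widetilde\Theta(T^2)$. See Appendix B.5.

These separations are worst-case statements over classes, and our hard classes have exponentially many arms. A particular class may be much less sensitive to the noise.

## References

- A. Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*.
- S. Ben-David and E. Blais (2020). A tight composition theorem for the randomized query complexity of partial functions. arXiv:2002.10809.
- S. Ben-David and E. Blais (2025). Direct product theorems for randomized query complexity. arXiv:2512.08268.
- A. Beskos and G. Roberts (2005). Exact simulation of diffusions. *Ann. Appl. Probab.*
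- D. Blackwell (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*
- N. Brukhim, A. Pacchiano, M. Dudík and R. Schapire (2025). On the hardness of bandit learning. arXiv:2506.14746.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin and Y. Xu (2024). Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. arXiv:2410.05117.
- A. Drucker (2012). Improved direct product theorems for randomized query complexity. *Comput. Complexity*.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- D. Gavinsky, T. Lee, M. Santha and S. Sanyal (2019). A composition theorem for randomized query complexity via max-conflict complexity. *ICALP*.
- R. Gill and B. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*.
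- S. Hanneke and K. Wang (2024). A complete characterization of learnability for stochastic noisy bandits. arXiv:2410.09597.
- S. Hanneke and L. Yang (2023). Bandit learnability can be undecidable. *COLT*.
- M. Keane and G. O'Brien (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*
- L. Le Cam (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.*
- M. Lou, G. Bresler and A. Pananjady (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.
- M. Lou, G. Bresler and A. Pananjady (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.
- X. Mu, L. Pomatto, P. Strack and O. Tamuz (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*.
- Ş. Nacu and Y. Peres (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.*
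- M. Sion (1958). On general minimax theorems. *Pacific J. Math.*

## A Proofs from Section 3

Fix continuous channels $P,Q$, along with $b\in(0,1]$, $\varepsilon>0$ and $0<k<K^b_{P,Q}(5\varepsilon)$. Call a simulator *bounded* if $N$ has a deterministic upper bound.

We use the following case of Sion's (1958) theorem. Let $U,V$ be convex subsets of Euclidean spaces, with $V$ compact. If $f$ is continuous, convex on $U$ and concave on $V$, then $\inf_U\max_Vf=\max_V\inf_Uf$.

### A.1 Reduction to finite sets

**Lemma A.1.** *There are finite sets $\Theta\subset[0,b)$ and $\mathcal X$, and a measurable quantizer $\mathbb R\to\mathcal X$, with the following property. Let $\widetilde Q_\theta$ be the quantized version of $Q_\theta$. No bounded simulator with outputs in $\mathcal X$ satisfies both $\mathbb E_\theta N\le k$ and $D^2_{\rm H}(S_\theta,\widetilde Q_\theta)\le\varepsilon$ for all $\theta\in\Theta$.*

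*Proof.* Let $N_0=\lfloor k/\varepsilon\rfloor$ and let $\eta>0$ be small. By uniform continuity, choose $\Theta$ so that every $\theta\in[0,b]$ has some $\theta'\in\Theta$ with

$$
D_{\rm TV}(P_\theta^{\otimes N_0},P_{\theta'}^{\otimes N_0})\le\eta,\qquad D_{\rm TV}(Q_\theta,Q_{\theta'})\le\eta.
$$

Let $\bar Q$ be the average of $Q_{\theta'}$ over $\Theta$. The densities $dQ_{\theta'}/d\bar Q$ are bounded. Partition $\mathbb R$ into finitely many cells on which each density varies by at most $\eta$, and let $\mathcal X$ be the set of cells. Resampling from $\bar Q$ within a cell maps $\widetilde Q_{\theta'}$ to within $\eta$ of $Q_{\theta'}$ in total variation.

Suppose a simulator as in the statement exists. Cut it off after $N_0$ samples. On $\Theta$, this changes its output with probability at most $\varepsilon$, by Markov's inequality. Then resample within the output cell.

By the triangle inequality, the resulting law is within Hellinger distance $2\sqrt\varepsilon+3\sqrt\eta$ of $Q_\theta$ for every $\theta\in[0,b]$. The cost is at most $k+\eta N_0$. For small $\eta$, this contradicts $k<K^b_{P,Q}(5\varepsilon)$. ∎

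### A.2 A score from duality

Let $\beta=(1+\varepsilon/k)^{-1}$.

**Lemma A.2.** *There are a prior $\mu$ on $\Theta$, a score $w:\Theta\times\mathcal X\to[\frac12,2]$ and a number $a$ such that, for every bounded simulator $S$,*

$$
\mathbb E_Q\big[1/w(\theta,X)\big]\le e^{-a},\qquad \mathbb E_S\big[w(\theta,X)\,\beta^N\big]\le e^{a-\varepsilon/2}.
$$

*Here $\theta\sim\mu$, and $X$ is drawn from $\widetilde Q_\theta$ under $\mathbb E_Q$ and produced by $S$ under $\mathbb E_S$.*

*Proof.* For distributions $u,v$ on $\mathcal X$, consider the triangular discrimination

$$
D(u,v):=\sum_x\frac{(u_x-v_x)^2}{u_x+v_x}=\max_{g\in[-1,1]^{\mathcal X}}\Big\{\mathbb E_v[2g-g^2]-\mathbb E_u[2g+g^2]\Big\}.
$$

The maximum is attained at $g=(v-u)/(v+u)$, with $0/0=0$. We have $D\ge2D_{\rm H}^2$. By Lemma A.1, every bounded simulator therefore satisfies

$$
\max_{\theta\in\Theta}\Big\{D(S_\theta,\widetilde Q_\theta)+\frac{2\varepsilon}k\mathbb E_\theta N\Big\}\ge2\varepsilon .
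$$

The achievable vectors $(S_\theta,\mathbb E_\theta N)_{\theta\in\Theta}$ form a convex set, because simulators can be mixed. Apply the minimax theorem first to priors on $\Theta$, and then to $g\in[-1,1]^{\Theta\times\mathcal X}$. This gives $\mu$ and $g$ such that, for all bounded $S$,

$$
\mathbb E_Q[2g-g^2]-\mathbb E_S[2g+g^2]+\frac{2\varepsilon}k\mathbb E_SN\ge2\varepsilon .
$$

Set $w=e^{g/2}$ and $a=\frac14\mathbb E_Q[2g-g^2]$. The inequality $e^x\le1+x+x^2$ for $|x|\le\frac12$ gives $\mathbb E_Q[1/w]\le1-a\le e^{-a}$. It also gives

$$
\mathbb E_S[w]\le1+a-\frac\varepsilon2+\frac{\varepsilon}{2k}\mathbb E_SN. \tag{4}
$$

Given $S$, let $S'$ follow $S$, except that before each sample it quits with probability $1-\beta$ and outputs a fixed symbol. Let $r$ be the probability that it quits. Each attempt to sample succeeds with probability $\beta$, so

$$
\mathbb E_{S'}N=\frac{r\beta}{1-\beta}=\frac{rk}\varepsilon .
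$$

Since $w\ge\frac12$, we also have $\mathbb E_{S'}[w]\ge\mathbb E_S[w\beta^N]+r/2$. When we apply (4) to $S'$, the terms in $r$ cancel. Thus $\mathbb E_S[w\beta^N]\le1+a-\varepsilon/2\le e^{a-\varepsilon/2}$. ∎

### A.3 A direct product bound

The next lemma is a version for noisy samples of the tensorization lemma of Ben-David and Blais (2025).

**Lemma A.3.** *Let $\theta_1,\dots,\theta_n$ be independent draws from $\mu$. Suppose an algorithm adaptively takes at most $m$ samples from $P_{\theta_1},\dots,P_{\theta_n}$ and outputs $X\in\mathcal X^n$. Then*

$$
\mathbb E\prod_{i=1}^nw(\theta_i,X_i)\le\beta^{-m}e^{n(a-\varepsilon/2)} .
$$

*Proof.* For a prior $\xi$ on $\Theta$, let $V_j(\xi)$ be the largest value of $\mathbb E[w\beta^N]$ over simulators using at most $j$ samples. Writing $\xi'$ for the posterior after one sample, we have

$$
V_0(\xi)=\max_x\mathbb E_\xi\, w(\theta,x),\qquad V_j(\xi)=\max\big\{V_0(\xi),\ \beta\,\mathbb E V_{j-1}(\xi')\big\}.
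$$

Moreover, $V_j\ge V_{j-1}$.

We claim that under independent priors $\xi_1,\dots,\xi_n$, the expected product is at most $\beta^{-m}\prod_iV_m(\xi_i)$. We may assume the algorithm is deterministic and takes exactly $m$ samples. The case $m=0$ follows from independence.

For $m\ge1$, suppose the first sample comes from coordinate $i$. The posterior is again a product, with $\xi_i$ replaced by $\xi_i'$. By induction, the expected product is at most

$$
\beta^{-(m-1)}\,\mathbb EV_{m-1}(\xi_i')\prod_{l\ne i}V_{m-1}(\xi_l)\le\beta^{-m}\prod_lV_m(\xi_l).
$$

This proves the claim. Finally, $V_m(\mu)\le e^{a-\varepsilon/2}$ by Lemma A.2. ∎

### A.4 The hard classes

Let $\rho=e^{-n\varepsilon/8}$ and $m=\lfloor nk/4\rfloor$. For $\boldsymbol\theta\in\Theta^n$, define the set of good answers

$$
\mathcal G(\boldsymbol\theta)=\Big\{x\in\mathcal X^n:\prod_iw(\theta_i,x_i)\ge e^{na-n\varepsilon/8}\Big\}.
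$$

For $\boldsymbol\theta\sim\mu^{\otimes n}$, Markov's inequality gives two facts.

1. If $X_i\sim\widetilde Q_{\theta_i}$ independently, then $\mathbb P(X\notin\mathcal G(\boldsymbol\theta))\le\rho$. This follows from $\mathbb E\prod_i1/w(\theta_i,X_i)\le e^{-na}$.
2. If $X$ is computed from at most $m$ adaptive samples of $P$, then $\mathbb P(X\in\mathcal G(\boldsymbol\theta))\le\rho$. This follows from Lemma A.3 and $\beta^{-m}\le e^{n\varepsilon/4}$.

Fix $\delta\in(0,1)$. Call $\boldsymbol\theta$ *typical* if the failure probability in Fact 1, conditional on $\boldsymbol\theta$, is at most $\delta$. Typical vectors have prior mass at least $1-\rho/\delta$, and their good sets are nonempty.

Let $\Pi=[n]\sqcup\mathcal X^n$. For a parameter $0<d\le1$, set

$$
h_{\boldsymbol\theta}(i)=\theta_i,\qquad h_{\boldsymbol\theta}(x)=1-d\cdot\mathbf 1\{x\notin\mathcal G(\boldsymbol\theta)\},\qquad \mathcal H=\{h_{\boldsymbol\theta}:\boldsymbol\theta\text{ typical}\}.
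$$

Under $Q$, pulling each $i\in[n]$ once and quantizing the rewards identifies an optimal arm with probability at least $1-\delta$.

Under $P$, we use ghost data, in the spirit of the interactive Fano method of Chen et al. (2024). In the *ghost run* of an algorithm, each pull of an arm in $\mathcal X^n$ is answered by a sample from $P_{1-d}$. These answers do not depend on $\boldsymbol\theta$. Fact 2 therefore applies to each arm pulled or output in a ghost run of length at most $m$.

**Proof of the lower bound in Theorem 1.** Take $b=1$, $n=T$, $\varepsilon=16/T$ and $\delta=1/4$, so that $\rho=e^{-2}$. Choose $d$ small enough that $\max\Theta\le1-d$ and $m\,D_{\rm TV}(P_1,P_{1-d})\le0.05$. With $\Delta=d/2$, the $\Delta$-optimal arms are exactly $\mathcal G(\boldsymbol\theta)$, and $T_Q(\mathcal H,\Delta,\frac14)\le T$.

Suppose $T_P(\mathcal H,\Delta,\frac12)\le m$. The real and ghost runs differ by at most $0.05$ in total variation. So the ghost run succeeds with probability at least $0.45(1-4\rho)>0.2>\rho$, contradicting Fact 2.

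Thus $\Gamma_{P,Q}(T)>Tk/4$. Let $k$ increase to $K_{P,Q}(80/T)$. If that value is zero, there is nothing to prove. ∎

**Proof of Proposition 2(b).** Take $b=\frac12$, $d=1$ and $\delta=1/16$. Under $Q$, exploring for $n$ rounds and committing for $15n$ rounds has regret at most $2n$. Hence $T_Q^\star(\mathcal H,\frac18)\le16n$.

Under $P$, couple the real and ghost runs until an optimal arm is first pulled. By Fact 2 and a union bound, this happens within $m$ rounds with probability at most $m\rho\le1/32$. Typical vectors have mass at least $1-16\rho\ge\frac12$. So for some typical vector the probability is at most $1/16$. On that instance, the regret at any horizon $T'\le m$ is at least $\frac{15}{32}T'>\frac38T'$. ∎

## B Proofs from Section 4

### B.1 Proof of Theorem 3

The construction combines Fourier sampling, as in Barron (1993), with a Poisson acceptance step, as in Beskos and Roberts (2005).

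**Step 1: A bounded statistic.** Choose $u\in(0,1]$ such that $\mathbb Ee^{iuZ}=re^{i\psi}$ with $r>0$. For $Y\sim\nu_\theta$, the variable $X=\sin(uY-\psi)$ lies in $[-1,1]$ and has mean $v=r\sin(u\theta)$.

The map $\theta\mapsto v$ is smooth with positive derivative near $[0,1]$. Hence some $F\in C_c^\infty(\mathbb R)$ satisfies $F(v)=\theta$ for all $\theta\in[0,1]$. Write $F(v)=\int f(\xi)e^{i\xi v}d\xi$, where $f$ is a Schwartz function.

**Step 2: A bounded unbiased estimator.** For $|s|\le1$, draw $J\ge2$ with $\mathbb P(J=j)=2^{1-j}$, so that $\mathbb EJ=3$. Using independent copies of $X$, form

$$
E_s=1+isX_1+\frac{2^{J-1}(is)^J}{J!}X_1\cdots X_J .
$$

Then $\mathbb E[E_s]=e^{isv}$ and $|E_s|\le\sqrt{1+s^2}+s^2\le e^{3s^2/2}$.

Given $\xi$, multiply $n=\lceil1+\xi^2\rceil$ independent copies of $E_{\xi/n}$. The product has mean $e^{i\xi v}$ and modulus at most $e^{3/2}$. Now draw $\xi$ with density $|f|/\|f\|_1$, multiply the product by $\|f\|_1f(\xi)/|f(\xi)|$, and take the real part.

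The result $U$ satisfies $\mathbb EU=\theta$ and $|U|\le B:=e^{3/2}\|f\|_1$. Its expected number of samples is finite and does not depend on $\theta$.

**Step 3: Rejection sampling.** Propose $x$ with density proportional to $\varphi(x)e^{B|x|}$, and let $\Lambda=2B|x|+B^2$. From two independent copies $U,U'$, form

$$
R=\frac{B|x|-xU+(B^2+UU')/2}{\Lambda}\in[0,1].
$$

Take a $\mathrm{Poisson}(\Lambda)$ number of independent copies $R_j$, and accept $x$ with probability $\prod_j(1-R_j)$. Given $x$, acceptance has probability

$$
e^{-\Lambda\,\mathbb ER}=\exp\big(-B|x|-B^2/2+x\theta-\theta^2/2\big).
$$

An accepted proposal thus has density $\varphi(x-\theta)$. Each trial has finite expected cost and positive acceptance probability, and neither depends on $\theta$. By Wald's identity, repeating until acceptance has expected cost at most some $C_\nu$. We include one discarded sample, so that at least one is always taken.

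**Step 4: Transfer.** Run a Gaussian algorithm for $T$ simulated rounds, stopping after $T$ real pulls. A simulated pull of $\pi$ incurs conditional expected regret at most $C_\nu L(h,\pi)$. This proves the regret bound. The sample complexity bound follows by applying Markov's inequality to the total number of pulls. ∎

### B.2 Proof of Theorem 4: lower bound

The argument is a second-order analogue of the proof of the van Trees inequality (Gill and Levit, 1995).

Take a simulator with cost at most $k$ and error at most $\varepsilon$ on $[0,\frac12]$. Cut it off at a large deterministic time, so that its error is at most $1.5\varepsilon$. Fix a smooth density $\mu$ with compact support in $(0,\frac12)$. Let $q$ be the law of $X-\theta$ when $\theta\sim\mu$. By convexity, $D^2_{\rm H}(q,\nu)\le1.5\varepsilon$.

Let $\Sigma$ be the sum of the samples. The likelihood ratio of the transcript relative to $\theta=0$ is $\Lambda_\theta=\exp(\theta\Sigma-N\theta^2/2)$. With $M=\Sigma-N\theta$, we have

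$$
\partial_\theta^2(\mu\Lambda_\theta)=\Lambda_\theta\big(\mu''+2\mu'M+\mu\,(M^2-N)\big).
$$

Optional stopping gives $\mathbb E_\theta M^2=\mathbb E_\theta N\le k$ for $\theta\in[0,\frac12]$.

Let $f$ be smooth with bounded derivatives and $|f|\le1$. Integrating by parts twice in $\theta$ gives

$$
\Big|\int f''dq\Big|=\Big|\mathbb E_0\int f(X-\theta)\,\partial^2_\theta(\mu\Lambda_\theta)\,d\theta\Big|\le\|\mu''\|_1+2\|\mu'\|_1\sqrt k+2k\le C(1+k).
$$

Applying this to test functions of the form $f*\varphi_\sigma$ shows that $\|(q*\varphi_\sigma)''\|_1\le C(1+k)$. For small $\sigma$,

$$
D_{\rm H}(q*\varphi_\sigma,\nu)\le D_{\rm H}(q,\nu)+D_{\rm H}(\nu*\varphi_\sigma,\nu)\le\sqrt{2\varepsilon}.
$$

Hence $W_\nu(2\varepsilon)\le C(1+k)$. ∎

### B.3 Proof of Theorem 4: upper bound

We first decompose a density into triangles, and then approximate a triangle by Gaussians.

**Lemma B.1.** *Let $q$ be a smooth density with $A=\|q''\|_1<\infty$, and let $J\ge1$. There is a nonnegative measure $\kappa$ on pairs $(x,t)$, of mass at least $1-7\cdot4^{-J}$, such that*

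$$
\int\lambda_{x,t}\,d\kappa\le q,\qquad\int t^{-2}d\kappa\le(1+28J)A .
$$

*Proof.* Note that $A>0$. Let $t_j=2^{-j}A^{-1/2}$ and $b_j(x)=t_j\int_{x-t_j}^{x+t_j}|q''|$. Then

$$
|q(x+t_j)+q(x-t_j)-2q(x)|\le b_j(x),\qquad\sum_{x\in t_j\mathbb Z}b_j(x)=2t_jA. \tag{5}
$$

Let $\ell_j$ be the piecewise linear interpolant of $q-b_j/2$ on the grid $t_j\mathbb Z$.

*The functions $\ell_j$ increase.* It suffices to check $\ell_{j+1}\ge\ell_j$ on the finer grid. At old nodes this follows from $b_{j+1}\le b_j$. At a new node $y$, with neighbors $y_\pm=y\pm t_{j+1}$, we have $b_j(y_\pm)\ge2b_{j+1}(y)$. By (5),

$$
\ell_{j+1}(y)\ge\frac{q(y_-)+q(y_+)}2-b_{j+1}(y)\ge\ell_j(y).
$$

It follows that $\ell_j\le q$ at every node of every grid, and hence everywhere by continuity.

*Restoring nonnegativity.* Call a node of $t_j\mathbb Z$ *active* if $\ell_j\ge0$ at that node and at both of its neighbors. Let $s_j$ be piecewise linear on this grid, equal to $\ell_j$ at active nodes and to zero at the others. Then $0\le s_j\le(\ell_j)_+\le q$.

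Suppose $s_j(y)>0$ at a node $y$ of the finer grid. Then $y$ is within $t_{j+1}$ of an active node $x$ of $t_j\mathbb Z$. Since $\ell_{j+1}\ge\ell_j\ge0$ on $[x-t_j,x+t_j]$, the node $y$ is active at level $j+1$. Therefore $s_{j+1}(y)=\ell_{j+1}(y)\ge s_j(y)$. This proves $s_{j+1}\ge s_j$.

*The missing mass.* If $\ell_j(y)<0$ at a node $y$, then (5) gives

$$
q(y-t_j)+q(y)+q(y+t_j)\le3q(y)+b_j(y)\le\tfrac52b_j(y).
$$

So the sum of $q$ over inactive nodes is at most $5t_jA$. The trapezoid rule gives $t_j\sum_xq(x)\ge1-At_j^2/8$. Hence

$$
\int s_j=t_j\sum_{x\text{ active}}\big(q(x)-b_j(x)/2\big)\ge1-\big(\tfrac18+5+1\big)At_j^2\ge1-7\cdot4^{-j}.
$$

Now write $s_J=s_0+\sum_{j=1}^J(s_j-s_{j-1})$. The term of level $j$ is nonnegative and piecewise linear on $t_j\mathbb Z$. It is therefore a nonnegative combination of the triangles $\lambda_{x,t_j}$. Its mass is at most $1$ for $j=0$, and at most $28\cdot4^{-j}$ for $j\ge1$. Since $t_j^{-2}=4^jA$, the lemma follows. ∎

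**Lemma B.2.** *For $0<\eta\le\frac12$, some mixture of Gaussians with mean precision at most $C\log^2(1/\eta)$ is within $\eta$ of $\lambda_{0,1}$ in total variation.*

*Proof.* Let $M\ge4$ and $\alpha=1-1/M$. For a function represented as $f(y)=\int e^{-\tau(y-u)^2/2}d\kappa(u,\tau)$ with $\kappa\ge0$, let $f^\sharp$ denote the same integral with an extra factor $\tau^\alpha$.

Precisions add when Gaussian functions are multiplied, and $\tau\mapsto\tau^\alpha$ is subadditive. So products have such representations too, and $(fg)^\sharp\le f^\sharp g+fg^\sharp$. We apply this to the factorization

$$
\lambda_{0,1}(y)=(1+y)_+\,(1-y)_+\,v(y),\qquad v(y)=\frac1{1+|y|}.
$$

*The factor $v$.* Let $G$ be standard normal. The classical identity $\mathbb Ee^{-z^2/(2G^2)}=e^{-|z|}$ gives

$$
v(y)=\int_0^\infty e^{-s}\,\mathbb Ee^{-s^2y^2/(2G^2)}\,ds.
$$

Bound the density of $|G|$ by $1$ and substitute $u=s|y|/|G|$. This yields

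$$
v^\sharp(y)\le|y|^{1-2\alpha}\int_0^\infty se^{-s}ds\int_0^\infty u^{2\alpha-2}e^{-u^2/2}du\le C|y|^{1-2\alpha}.
$$

*The linear factors.* Let $\psi$ be the density of $\mathcal N(1,1/M)$, and define

$$
R(x)=\int_0^8\psi(x/r)\,dr.
$$

The component indexed by $r$ has precision $M/r^2$, and $\int R=32$. For $x>0$, we have $R(x)=x\int_{x/8}^\infty\psi(u)u^{-2}du$. Set

$$
c_M=\int_{1/2}^\infty\psi(u)u^{-2}du\in[\tfrac14,4],\qquad\zeta=8\psi(\tfrac12)\le4\sqrt Me^{-M/8}.
$$

Splitting the integral according to whether $x/r\ge\frac12$ shows that

$$
0\le R(x)-c_Mx_+\le\zeta\qquad\text{for }x\le4. \tag{6}
$$

For $x>4$, we have $R(x)\le64/x$. Thus $R\le C$ everywhere. The substitution $u=x/r$ also gives

$$
R^\sharp(x)\le M|x|^{1-2\alpha}\int\psi(u)|u|^{2\alpha-2}du\le CM|x|^{1-2\alpha}.
$$

Here we used $-\frac12\le2\alpha-2<0$ and $\psi\le C$ on $[-\frac12,\frac12]$.

*The product.* Let $F(y)=R(1+y)R(1-y)v(y)$. By (6), $0\le F-c_M^2\lambda_{0,1}\le C\zeta$ on $[-1,1]$. Outside this interval, $F$ has integral at most $64\zeta$. So $F/\int F$ is a Gaussian mixture within $C\zeta$ of $\lambda_{0,1}$, and $\int F\ge1/16$.

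The product rule bounds $F^\sharp$ by three terms. Each is at most $CM|y-y_0|^{1-2\alpha}R(1\pm y)$ for some $y_0\in\{-1,0,1\}$. We have $\int_{-1}^1|y|^{1-2\alpha}dy=M$, while $R$ is bounded and has integral $32$. Hence the precision $\tau$ of the mixture satisfies

$$
\mathbb E\tau^\alpha=\frac{\int F^\sharp}{\int F}\le B:=CM^2.
$$

Finally, replace $\tau$ by $\min\{\tau,\tau_0\}$, where $\tau_0=(2B/\eta)^{1/\alpha}$. This changes the mixture by at most $\eta/2$ in total variation. The new mean precision is at most $B\tau_0^{1-\alpha}=B(2B/\eta)^{1/(M-1)}$. Take $M$ to be a sufficiently large constant multiple of $\log(1/\eta)$. Then $C\zeta\le\eta/2$, and the mean precision is $O(M^2)$. ∎

**Completing the proof.** Take a smooth density $q$ with $D^2_{\rm H}(q,\nu)\le\varepsilon/4$ and $A=\|q''\|_1<\infty$. Apply Lemma B.1 with $J=\lceil\log_4(56/\varepsilon)\rceil$, and Lemma B.2 with $\eta=\varepsilon/8$. The simulator works as follows.

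1. Draw $(x,t)$ from $\kappa$. With the leftover probability, which is at most $\varepsilon/8$, output $0$.
2. Draw a mean $u$ and a precision $\tau$ from the mixture of Lemma B.2, shifted and scaled to approximate $\lambda_{x,t}$.
3. Take $N=\lceil\tau\rceil$ samples. Output their average, plus $u$, plus independent noise $\mathcal N(0,1/\tau-1/N)$.

The output law is within $\varepsilon/4$ of $q(\cdot-\theta)$ in total variation. It is therefore within Hellinger distance $\sqrt\varepsilon$ of $\nu_\theta$. The expected cost is at most

$$
1+C\log^2(8/\varepsilon)\int t^{-2}d\kappa\le1+CA\log^3(1/\varepsilon).
$$

Take the infimum over $q$. ∎

### B.4 Proof of Theorem 6

Write $I=I(\nu)$. Since $\|(\sqrt p)'\|_2^2=I/4$, we have $D^2_{\rm H}(p(\cdot-u),p)\le Iu^2/8$. By convexity, $D^2_{\rm H}(p*\lambda_{0,t},p)\le It^2/8$. By Cauchy–Schwarz,

$$
\omega_\nu(t)\le2t\|p'\|_1\le2t\sqrt I.
$$

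Taking $t=2\sqrt{\varepsilon/I}$ in (3) gives $W_\nu(\varepsilon)\le I/\sqrt\varepsilon$. The first claim now follows from (2).

For $p_s$, let constants depend on $s$. Let $q_J$ be the normalized density obtained by keeping the terms with $j\le J$. Then $\|p_s/q_J-1\|_\infty\lesssim2^{-Js}$, so

$$
D_{\rm H}^2(q_J,p_s)\lesssim4^{-Js},\qquad\|q_J''\|_1\lesssim2^{J(2-s)}.
$$

Choosing $2^{-Js}$ to be a small constant multiple of $\sqrt\varepsilon$ gives $W_\nu(\varepsilon)\lesssim\varepsilon^{1/2-1/s}$.

For the lower bound, note that $\mathbb E[\cos(aG)\cos(bG)]\ge0$ for all $a,b$, and that $\mathbb E\cos^2(aG)\ge\frac12$. Hence $\int\cos(2^Jx)p_s(x)dx\ge c_s2^{-Js}$ for some $c_s>0$. If $D_{\rm H}^2(q,p_s)\le\varepsilon$, then $\|q-p_s\|_1\le3\sqrt\varepsilon$, and so

$$
\|q''\|_1\ge4^J\int\cos(2^Jx)q(x)\,dx\ge4^J\big(c_s2^{-Js}-3\sqrt\varepsilon\big).
$$

Choosing $2^{-Js}$ to be a large constant multiple of $\sqrt\varepsilon$ gives $W_\nu(\varepsilon)\gtrsim\varepsilon^{1/2-1/s}$. ∎

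### B.5 Densities with an edge

Let $p(x)\propto x^{a-1}e^{-x}\mathbf 1\{x>0\}$ with $0<a<2$, and let constants depend on $a$.

For the upper bound, take a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $1$ and equals $1$ above $2$. The density $q\propto p(x)\chi(x/t)$ has $D^2_{\rm H}(q,p)\lesssim t^a$ and $\|q''\|_1\lesssim t^{a-2}$. Hence $W_\nu(\varepsilon)\lesssim\varepsilon^{1-2/a}$.

For the lower bound, choose $F\in C_c^\infty(\mathbb R)$ with $\int_0^\infty F''(x)x^{a-1}dx\ne0$. This is possible because $x^{a-1}\mathbf 1\{x>0\}$ is not affine on $\mathbb R$. Put $f(x)=F''(x/t)$. For small $t$ and any smooth density $q$,

$$
\Big|\int fp\Big|\gtrsim t^a,\qquad\int f^2p\lesssim t^a,\qquad\Big|\int fq\Big|\lesssim t^2\|q''\|_1 .
$$

Suppose $D_{\rm H}^2(q,p)\le\varepsilon$. We have $|p-q|\le2\sqrt p\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$, so Cauchy–Schwarz gives

$$
\Big|\int f(p-q)\Big|\lesssim\sqrt{\varepsilon t^a}+\varepsilon.
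$$

Taking $t^a$ to be a large constant multiple of $\varepsilon$ yields $\|q''\|_1\gtrsim\varepsilon^{1-2/a}$. The uniform density is handled in the same way with $a=1$, using a cutoff at each endpoint. ∎
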